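\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\title{Consistency of Prequential Scoring Rule Minimization\\via Elementary Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecasting model can be fitted to a single time series by minimizing a \textit{prequential scoring rule}. \citet{pacchiardi2024} showed that, for mixing and asymptotically stationary data, the fitted parameter almost surely approaches the minimizer of the expected score, whether or not the expectation is conditioned on the first observations. Their argument imports a uniform law of large numbers for dependent data and applies it twice. Here, we give a proof of under two pages which imports no law of large numbers, maximal inequality or mixing covariance inequality. Dependence enters only through the variance of an average of indicators, and the conditional statement follows from the unconditional one by dominated convergence. The proof also needs fewer hypotheses: all assumptions on the conditioned process are removed, and any polynomial mixing rate can be combined with any moment of order above one.
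\end{abstract}

\section{Introduction}

Probabilistic forecasts are commonly judged by a Scoring Rule (SR, \citealp{gneiting2007}), which assigns a loss to a predictive distribution once the outcome is known. Averaging these losses along a time series gives a \textit{prequential} score \citep{dawid1984}. \citet{pacchiardi2024} train generative networks by minimizing this score. Their main theoretical result (Theorem~3 there, stated precisely in their Appendix~A.3) is that the minimizer is strongly consistent, although the data are neither independent nor identically distributed.

The probabilistic work in their proof is delegated to the uniform law of large numbers of \citet{potscher1989}. That result in turn needs a scalar strong law for mixing sequences, classically obtained from the mixingale maximal inequality of \citet{mcleish1975}. The whole chain is used once for the process and once for the process conditioned on its first observations, with a separate set of assumptions each time.

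We replace the chain with a direct argument. Specifically:
\begin{itemize}
\item We prove the full theorem from the definition of the mixing coefficients and textbook measure theory.
\item We show that its four assumptions on the conditioned process (separation of the minimum, stationarity, mixing and moments) are unnecessary.
\item We remove the link between the mixing rate and the order of the moment.
\end{itemize}

Sec.~\ref{sec:background} fixes the setting. Sec.~\ref{sec:main} states the theorem, outlines its proof and compares both with the original. Sec.~\ref{sec:related} credits the classical ideas we use, and Sec.~\ref{sec:conclusions} concludes. The complete proof is in Appendix~\ref{app:proofs}.

\medskip
\textit{Notation:} Random elements are in upper case and their values in lower case, and $\by_{a:b}=(\by_a,\dots,\by_b)$. The indicator of $A$ is $\one_A$ or $\one\{A\}$. For a function $g$ on the parameter space $\Phi$, we write $\|g\|=\sup_{\phi\in\Phi}|g(\phi)|$. All spaces carry their Borel $\sigma$-algebras, and $\inf\emptyset=+\infty$.

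\section{Background}\label{sec:background}

\subsection{Forecasting via the prequential SR}

Let $(\bY_t)_{t\ge1}\sim P^\star$ take values in a metric space $\cY$, and fix a window length $k\ge1$ and a lead time $l\ge1$. For each $\phi\in\Phi$, a model issues the forecast $P^\phi(\cdot|\by_{t-k+1:t})$ for $\bY_{t+l}$, and a SR $S$ evaluates it. One evaluation involves $k+l$ consecutive observations, so we set
\[
\bZ_t=\bY_{t:t+k+l-1},\qquad q(\bz,\phi)=S\big(P^\phi(\cdot|\by_{1:k}),\by_{k+l}\big)\quad\text{for }\bz=\by_{1:k+l}\in\cY^{k+l}.
\]
A record of length $T$ contains $n=T-k-l+1$ such blocks; $n$ and $T$ are related in this way throughout. Let $\tilde\E$ denote expectation under the regular conditional distribution $P^\star(\cdot|\bY_{1:k+l-1})$. The empirical, expected and conditionally expected prequential scores are
\begin{equation}\label{eq:scores}
S_T(\phi)=\frac1n\sum_{t=1}^n q(\bZ_t,\phi),\qquad S_T^\star(\phi)=\E S_T(\phi),\qquad \tilde S_T(\phi)=\tilde\E S_T(\phi).
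\end{equation}
We denote by $\hat\phi_T$, $\phi_T^\star$ and $\tilde\phi_T$ minimizers of these three functions, in that order.

\subsection{Mixing conditions}

For $m\ge1$, the mixing coefficients of $(\bY_t)_t$ are
\[
\alpha(m)=\sup|P^\star(A\cap B)-P^\star(A)P^\star(B)|,\qquad \varphi(m)=\sup|P^\star(B|A)-P^\star(B)|.
\]
The suprema are over $t\ge1$, $A\in\sigma(\bY_{1:t})$ with $P^\star(A)>0$, and $B\in\sigma(\bY_{t+m:\infty})$. The first difference is $P^\star(A)$ times the second, so $\alpha(m)\le\varphi(m)$. Coefficients have \textit{size} $s$ if they are $O(m^{-\lambda})$ for some $\lambda>s$.

\section{Consistency via elementary arguments}\label{sec:main}

We first give the result (Sec.~\ref{sec:statement}) and then check that it contains the original theorem (Sec.~\ref{sec:comparison}).

\subsection{Consistency of the prequential minimizer}\label{sec:statement}

\begin{theorem}\label{th:main}
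Suppose that:
\begin{enumerate}
\item\label{a:compact} (Compactness and continuity) $\Phi$ is a compact metric space and $q$ is continuous on $\cY^{k+l}\times\Phi$.
\item\label{a:sep} (Separation) For some metric $d$ on $\Phi$, not necessarily the one above, and all $\epsilon>0$,
\[
\liminf_{T\to\infty}\ \inf_{\phi:\,d(\phi,\phi^\star_T)\ge\epsilon}\big\{S_T^\star(\phi)-S_T^\star(\phi_T^\star)\big\}>0 .
\]
\item\label{a:stat} (Asymptotic stationarity) The average $\bar G_n$ of the laws of $\bZ_1,\dots,\bZ_n$ converges weakly to a probability measure $G$.
\item\label{a:mix} For some $\lambda>0$ and some $p>1$:
\begin{enumerate}
\item (Mixing) $\alpha(m)=O(m^{-\lambda})$;
\item (Moment boundedness) $C:=\sup_t\E[H(\bZ_t)^p]<\infty$, where $H(\bz)=\|q(\bz,\cdot)\|$.
\end{enumerate}
\end{enumerate}
Then, $P^\star$-almost surely as $T\to\infty$,
\begin{equation}\label{eq:uniform}
\|S_T-S_T^\star\|\to0,\qquad \|\tilde S_T-S_T^\star\|\to0,
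\end{equation}
and, for every choice of the minimizers $\hat\phi_T$ and $\tilde\phi_T$,
\begin{equation}\label{eq:consistency}
d(\hat\phi_T,\phi_T^\star)\to0,\qquad d(\tilde\phi_T,\phi_T^\star)\to0,\qquad d(\hat\phi_T,\tilde\phi_T)\to0 .
\end{equation}
\end{theorem}

The proof has three steps. First, we write a nonnegative function as the integral of the indicators of its level sets. Covariances of indicators are bounded by $\alpha$ by definition, and this yields a scalar strong law in which the errors have an \textit{integrable supremum} (Appendix~\ref{app:scalar}). Second, we round the function $q(\bz,\cdot)$ to the nearest member of a finite list, which transfers both properties to $\|S_T-S_T^\star\|$ (Appendix~\ref{app:uniform}). Third, the inequality
\[
\|\tilde S_T-S_T^\star\|\le\tilde\E\|S_T-S_T^\star\|
\]
and dominated convergence handle the conditional score (Appendix~\ref{app:final}). Thus $\hat\phi_T$ and $\tilde\phi_T$ both minimize uniformly small perturbations of $S_T^\star$, and one separation condition serves for both.

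\subsection{Recovering the original statement}\label{sec:comparison}

The conclusion of \citet[Theorem~3 and Appendix~A.3.3]{pacchiardi2024} is Eq.~\eqref{eq:consistency}. Their hypotheses include our Assumptions~\ref{a:compact}--\ref{a:stat}. In place of Assumption~\ref{a:mix}, they require bounded moments of $H$ of order $r+\delta$ for some $\delta>0$, together with either $\alpha$-mixing of size $r/(2r-1)$, $r\ge1$, or $\varphi$-mixing of size $r/(r-1)$, $r>1$. As $\alpha\le\varphi$, each alternative implies Assumption~\ref{a:mix} with $p=r+\delta$.\footnote{In the usual statement of McLeish's strong law \citep[Chapter~3]{white2001}, the size $r/(2r-1)$ goes with $\varphi$ and the size $r/(r-1)$ with $\alpha$. Theorem~\ref{th:main} covers both pairings.} Theorem~\ref{th:main} therefore contains their theorem. Their remaining hypotheses, namely uniqueness of the minimizers and the analogues of Assumptions~\ref{a:sep}--\ref{a:mix} for the conditioned process, are not used.

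Their Appendix~A.3.2 also treats a fixed initial segment $\by_{1:k+l-1}$, with assumptions on the conditioned process only. That version is the first limit in Eq.~\eqref{eq:consistency}, with $P^\star(\cdot|\by_{1:k+l-1})$ in the role of $P^\star$.

The continuity of $q$ and the factor $1/n$ in Eq.~\eqref{eq:scores} both belong to the precise statement in their appendix, although the shorter version in their main text leaves them out. Appendix~\ref{app:examples} shows that the theorem is false if either is omitted.

\section{Related works}\label{sec:related}

The only earlier proof of the theorem that we know of is that of \citet{pacchiardi2024}, which combines \citet{potscher1989} with a consistency criterion of \citet{skouras1998}. One could instead combine another generic uniform law, such as those of \citet{andrews1992}, with a later strong law for mixing sequences (see \citealp{berbee1987,hansen1991,shao1993,rio1995}, which contain finer results than we need). Such a proof would still rest on two imported limit theorems, and would still have to deal with the conditioned process. Appendix~\ref{app:proofs} covers all three tasks.

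Subsequent work addresses other settings. \citet{sinharoy2024} study prequential scores for Markov decision processes under similar stationarity and mixing conditions. \citet{sinharoy2025} avoid mixing by quoting a martingale uniform law; they assume a Lipschitz-type condition and conditional second moments, and their target is the one-step-ahead conditional risk. \citet{llorens2026} prove consistency of a minimax estimator of generative predictive distributions for strictly stationary $\beta$-mixing data.

The individual devices in our proof are classical, and we do not claim the scalar strong law as a new result. Proving convergence along a subsequence and filling the gaps by monotonicity is the method of \citet{etemadi1981,etemadi1983}. The decomposition into level sets underlies Hoeffding's covariance identity and the mixing inequality of \citet{rio1993}. Direct variance bounds give weak laws under mixing in \citet{steinwart2009} and \citet{hansen2019}. For square-integrable variables with decaying covariances, strong laws are given by \citet{lyons1988} and, with a proof free of maximal inequalities, by \citet{abdesselam2018}. Approximation by finitely many values is the standard route to the Banach-space strong law of \citet{mourier1953}. The passage from uniform convergence to minimizers is the usual argument in the tradition of \citet{wald1949}, and is the same as in \citet{skouras1998} and \citet{pacchiardi2024}. Our contribution is to assemble these devices into a short complete proof, and to observe that the integrable bound produced along the way settles the conditional half of the theorem.

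\section{Conclusions}\label{sec:conclusions}

We gave a self-contained proof of the consistency of prequential SR minimization. Compared with the original one, it (i) uses no external limit theorem for dependent data, (ii) treats the conditional target without a second law of large numbers, and (iii) works under weaker assumptions.

Two limitations of the original result remain. Assumption~\ref{a:sep} typically fails for neural networks, whose weights are not identifiable, although Eq.~\eqref{eq:uniform} does not use it. Moreover, the theorem gives no rate of convergence; one would require quantitative versions of Assumptions~\ref{a:compact}--\ref{a:stat}.

\appendix

\section{Proofs of theoretical results}\label{app:proofs}

We work under the assumptions of Theorem~\ref{th:main}. Decreasing $\lambda$ if necessary, we take $\lambda<1$. For a real function $f$ on $\cY^{k+l}$, write
\[
D_nf=\frac1n\sum_{t=1}^n\big\{f(\bZ_t)-\E f(\bZ_t)\big\}.
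\]

\subsection{Scalar law of large numbers}\label{app:scalar}

\begin{lemma}\label{lem:scalar}
Let $f\ge0$ be measurable, with $b:=\sup_t(\E[f(\bZ_t)^p])^{1/p}<\infty$. Then $D_nf\to0$ almost surely and $\E\sup_n|D_nf|<\infty$.
\end{lemma}

\begin{proof}
For $s>0$, let $F_n(s)=n^{-1}\sum_{t=1}^n\one\{f(\bZ_t)>s\}$. Two of these indicators whose indices differ by $h$ have covariance at most $1$, and at most $\alpha(h-k-l+1)$ if $h\ge k+l$. Hence, uniformly in $s$,
\[
\operatorname{Var}F_n(s)=O\Big(\frac1n\sum_{h=0}^{n-1}(1+h)^{-\lambda}\Big)=O(n^{-\lambda}).
\]
Markov's inequality gives $\E F_n(s)\le b^ps^{-p}$. Since $D_nf=\int_0^\infty\{F_n(s)-\E F_n(s)\}\,ds$, splitting the integral at $M=n^{\lambda/(2p)}$ yields
\[
\E|D_nf|\le\int_0^M\sqrt{\operatorname{Var}F_n(s)}\,ds+2\int_M^\infty\E F_n(s)\,ds=O(Mn^{-\lambda/2}+M^{1-p})=O(n^{-\gamma}),
\]
where $\gamma=\lambda(p-1)/(2p)>0$. Fix an integer $K>1/\gamma$ and set $n_j=j^K$. Then $V=\sum_{j\ge1}|D_{n_j}f|$ has finite expectation, and so $D_{n_j}f\to0$ almost surely.

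Now $n(D_nf+b)$ is the $n$-th partial sum of the nonnegative terms $f(\bZ_t)+b-\E f(\bZ_t)$. Therefore, for $n_j\le n\le n_{j+1}$,
\[
0\le\frac{n_j}{n_{j+1}}\,(D_{n_j}f+b)\le D_nf+b\le\frac{n_{j+1}}{n_j}\,(D_{n_{j+1}}f+b)\le2^K(V+b).
\]
As $n_{j+1}/n_j\to1$, the two inner bounds tend to $b$ almost surely, which proves the first claim. The two outer bounds prove the second.
\end{proof}

\subsection{Uniform law of large numbers}\label{app:uniform}

Each $H(\bZ_t)$ is integrable, and hence almost surely conditionally integrable. By dominated convergence, $S_T$, $S_T^\star$ and (almost surely) $\tilde S_T$ are continuous on $\Phi$. In particular, their minimizers exist, and $\Delta_n:=\|S_T-S_T^\star\|$ is measurable, being a supremum over a countable dense set.

\begin{lemma}\label{lem:uniform}
$\Delta_n\to0$ almost surely and $\E\sup_n\Delta_n<\infty$.
\end{lemma}

\begin{proof}
As $\Phi$ is a compact metric space, the continuous functions on $\Phi$ contain a $\|\cdot\|$-dense sequence $g_1,g_2,\dots$, and we may take $g_1=0$. Define the rounding error
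\[
w_m(\bz)=\min_{i\le m}\|q(\bz,\cdot)-g_i\|,
\]
so that $w_1=H$ and $w_m\downarrow0$ pointwise. Each $w_m$ is continuous: if $\bz_j\to\bz$, then $q$ is uniformly continuous on the compact set $\{\bz,\bz_1,\bz_2,\dots\}\times\Phi$, whence $\|q(\bz_j,\cdot)-q(\bz,\cdot)\|\to0$.

Fix $m$, and let $A_i$ be the Borel set of those $\bz$ for which $i$ is the first index attaining the minimum. For every $\phi$, the remainder $e_\phi=q(\cdot,\phi)-\sum_{i\le m}g_i(\phi)\one_{A_i}$ satisfies $|e_\phi|\le w_m$. Thus $|D_ne_\phi|\le n^{-1}\sum_{t\le n}\{w_m(\bZ_t)+\E w_m(\bZ_t)\}$, and
\begin{equation}\label{eq:key}
\Delta_n\le\sum_{i\le m}\|g_i\|\,|D_n\one_{A_i}|+D_nw_m+2\int w_m\,d\bar G_n .
\end{equation}
For $m=1$ this gives $\Delta_n\le D_nH+2C^{1/p}$, so $\E\sup_n\Delta_n<\infty$ by Lemma~\ref{lem:scalar}.

For any $m$, Lemma~\ref{lem:scalar} applies to $\one_{A_i}$ and to $w_m\le H$, so the first two terms on the right of Eq.~\eqref{eq:key} tend to $0$ almost surely. For the third, note that $w_m\le\min(w_m,M)+M^{1-p}H^p$ for $M>0$, and that $\min(w_m,M)$ is bounded and continuous. By Assumption~\ref{a:stat}, almost surely and for all positive integers $m$ and $M$,
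\[
\limsup_{n\to\infty}\Delta_n\le2\int\min(w_m,M)\,dG+2CM^{1-p}.
\]
Let $m\to\infty$, which sends the integral to $0$ by bounded convergence, and then let $M\to\infty$.
\end{proof}

\subsection{Proving Theorem~\ref{th:main}}\label{app:final}

\begin{proof}
The first limit in Eq.~\eqref{eq:uniform} is Lemma~\ref{lem:uniform}. By the same lemma, for almost every value of $\bY_{1:k+l-1}$, we have $\Delta_n\to0$ with conditional probability one and $\tilde\E\sup_n\Delta_n<\infty$. As $S_T^\star$ is not random, dominated convergence gives the second limit:
\[
\|\tilde S_T-S_T^\star\|=\sup_{\phi\in\Phi}\big|\tilde\E[S_T(\phi)-S_T^\star(\phi)]\big|\le\tilde\E\Delta_n\to0 .
\]

Fix a realization for which Eq.~\eqref{eq:uniform} holds, and let $(R_T,\psi_T)$ be either $(S_T,\hat\phi_T)$ or $(\tilde S_T,\tilde\phi_T)$. Since $R_T(\psi_T)\le R_T(\phi_T^\star)$,
\[
S_T^\star(\psi_T)-S_T^\star(\phi_T^\star)\le2\|R_T-S_T^\star\|\to0 .
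\]
By Assumption~\ref{a:sep}, for each $\epsilon>0$ we can then have $d(\psi_T,\phi_T^\star)\ge\epsilon$ for only finitely many $T$. This proves the first two limits in Eq.~\eqref{eq:consistency}, and the triangle inequality gives the third.
\end{proof}

\section{More details on the assumptions}\label{app:examples}

The two examples below are not part of the proof. They show why the theorem of \citet{pacchiardi2024} must be read with the conventions of their appendix. In both, $k=l=1$, $\Phi\subset\mathbb R$ is compact and $d$ is the usual distance. The SR is the Brier score $S(P,y)=(P(U)-\one_U(y))^2$ for the event $U=\{y>1/2\}$, which is proper and bounded. The observations are independent, and identically distributed from time $3$ onwards. The stationarity, mixing and moment conditions therefore hold, also conditionally on $Y_1$.

\subsection{Averaging the score}

Let $\cY=\Phi=\{0,1\}$ and $P^\phi(\cdot|y)=\delta_\phi$, so that $q$ is continuous. Let $Y_1=Y_2=1$, and let $Y_3,Y_4,\dots$ be fair coin tosses. Without the factor $1/n$, the score of $\phi=0$ minus that of $\phi=1$ is $1+\sum_{t=3}^T(2Y_t-1)$. Its expectation, conditional on $Y_1$ or not, equals $1$. Hence $\phi_T^\star=\tilde\phi_T=1$, and both minimizers are unique and separated. However, simple random walk is recurrent, so almost surely the difference is negative, and $\hat\phi_T=0$, for infinitely many $T$.

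\subsection{Continuity of the score}

Let the $Y_t$ be uniform on $\cY=[0,1]$, and let $\Phi=\{0,2\}\cup\{1/j:j\ge1\}$. Enumerate as $B_1,B_2,\dots$ the finite (possibly empty) unions of intervals with rational endpoints. Let $P^2(\cdot|y)$ be uniform, let $P^0(\cdot|y)=\delta_0$, and let $P^{1/j}(\cdot|y)$ be $\delta_1$ if $y\in B_j$ and $\delta_0$ otherwise. Both $S_T^\star$ and $\tilde S_T$ equal $1/4$ at $\phi=2$ and $1/2$ elsewhere, so $\phi^\star_T=\tilde\phi_T=2$ is unique and separated. Almost surely the $Y_t$ are distinct, and then some $B_j$ contains exactly those $Y_t$, $t<T$, for which $Y_{t+1}\in U$. For this $j$ we have $S_T(1/j)=0<1/4=S_T(2)$. Hence $d(\hat\phi_T,\phi_T^\star)\ge1$ for every $T\ge2$.

\end{document}
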